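# Sharp lower bounds on the robustness of smooth networks of any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A very small change to its input can alter the prediction of a neural network. For smooth networks, Peck et al. bounded the size of such a change from below in terms of the margin, the Jacobian and a bound on the second derivatives. In their work and in its later refinements, this last quantity is a sum with one term per layer. In this work, we derive a closed-form lower bound that depends on a maximum over the units instead. It holds for any norm and any feedforward connection pattern, and no better bound in terms of the same quantities exists. For layered networks it can be evaluated in linear time. For softplus networks it has no dependence on depth, and we obtain sharp depth-independent bounds on the derivatives of every order. We also determine, for every twice differentiable Lipschitz activation, the worst-case curvature of spectrally normalized networks of depth $L$ up to a factor of 16. It is of order $1$ for softplus and $\sqrt L$ for tanh, where the existing bounds give order $L$.

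## 1 Introduction

Since Szegedy et al. [2014] found that neural networks can be misled by barely visible perturbations, much effort has gone into proving that a given prediction survives all perturbations below a certain size. An early result of this kind is Theorem 4.1 of Peck et al. [2017]. It states that a perturbation $r$ which moves the output of a smooth network by $\kappa$ satisfies

$$\|r\|\ \ge\ \frac{\sqrt{J^2+2K\kappa}-J}{K}. \tag{1}$$

Here $J$ is the norm of the Jacobian at the sample, and $K$ bounds the curvature. They take $K=M\sqrt n$ for $n$ outputs. For (1) to hold, $M$ must be read as a bound on the operator norms of the Hessians: the function $(\sum_i x_i)^2/2$ shows that an entrywise bound is not enough.

Later work improved the constant $K$ considerably. It is still computed by adding up contributions from all layers, however, so the guarantee deteriorates with depth even when every weight matrix has norm one.

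In this paper, we show that this loss is largely avoidable. Our main observation is that, when the input is given an imaginary part, this part passes through a softplus unit with a slope between 0 and 1. Methods that bound the Lipschitz constant from slopes alone therefore also control the network on a complex strip. The Schwarz lemma then gives sharp bounds, and a substitution argument carries the second-order bound over to activations that are not analytic.

Section 2 reviews earlier work and Section 3 sets up the framework. Section 4 states the bounds, Section 5 compares them with existing ones, and Section 6 concludes. The proofs are in the appendices.

## 2 Related work

### 2.1 Lipschitz bounds

A margin $\kappa$ and a Lipschitz bound $\Lambda$ certify the radius $\kappa/\Lambda$ [Hein and Andriushchenko, 2017]. The product of layer norms is one choice of $\Lambda$. Better choices are LipSDP with diagonal multipliers [Fazlyab et al., 2019] and LipLT [Fazlyab et al., 2023]. These methods use only an interval containing the slopes of each activation. They therefore bound the *formal* Lipschitz constant, in which the slopes vary independently [Virmaux and Scaman, 2018; Wang et al., 2022]. We use them as subroutines.

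### 2.2 Curvature bounds

Singla and Feizi [2020] bound the Hessian of a deep network by a sum over layers, and Sharifi and Fazlyab [2024] give local versions. The work closest to ours is that of Entesari et al. [2024]. They prove (1) for differences of class scores, with a compositional recursion for $K$, and they give a companion upper bound. Entesari and Fazlyab [2026] go one order further by bounding third derivatives. Even for scalar chains with unit weights, these recursions return constants of order $L$ for the second derivative and $L^2$ for the third.

### 2.3 Borrowed tools

The complex analysis we use is classical: the Schwarz–Pick lemma, the Poisson representation and the algorithm of Schur [1917]; see Garnett [2007]. Extremal problems for analytic functions on a strip have a long history in approximation theory [Achieser, 1956]. The operation $\boxplus$ of Section 4.4 is a rescaled form of the box-plus operation of coding theory [Hagenauer et al., 1996].

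The telescoping argument behind Theorem 4.3 is of a kind familiar from averaged operators, which Combettes and Pesquet [2020] apply to Lipschitz bounds. Optimal certificates from derivative information are also known for randomized smoothing [Levine et al., 2020; Mohapatra et al., 2020]. Those concern a modified classifier, whereas ours concern the given network.

## 3 Theoretical framework

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. In Sections 4.2, 4.3 and 5 the norm is Euclidean. We write $\partial_u$ for the derivative in direction $u$, and $\mathrm{sp}(t)=\log(1+e^t)$ for the softplus function.

Suppose a classifier $f$ gives class $y$ the strictly highest score at $x$. For another class $y'$, let the *margin function* $F$ be a positive multiple of the score of $y$ minus the score of $y'$. Define

$$\kappa=F(x)>0,\qquad J=\|\nabla F(x)\|_*,\qquad D(x;F)=\inf\{\|\eta\| : F(x+\eta)\le 0\}.$$

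The norm $\Delta_{\rm adv}(x;f)$ of a minimal adversarial perturbation is at least the minimum of $D(x;F)$ over $y'$. It is therefore enough to bound $D$ for one margin function.

### 3.1 Families of classifiers

A *network* is an ordered list of units $h_i=g_i(z_i)$. Each $z_i$ is an affine function of the input and of the earlier units, and $F$ is an affine function of the input and of all units. This covers fully-connected layers, convolutions, average pooling and skip connections.

Let $\alpha<\beta$ and $B>0$. A twice differentiable activation $g$ has *type* $(\alpha,\beta,B)$ if everywhere

$$\alpha\le g'\le\beta,\qquad |g''|\le B\,\frac{(g'-\alpha)(\beta-g')}{\beta-\alpha}. \tag{2}$$

Softplus has type $(0,1,1)$. Every activation admitted by Peck et al. [2017, Theorem A.5] has a type as well: if $|g'|\le N$ and $|g''|\le M$, then $g$ has type $(-N-\varepsilon,\,N+\varepsilon,\,2M/\varepsilon)$ for every $\varepsilon>0$.

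An activation has *analytic type* $(\alpha,\beta,B)$ if it extends holomorphically to the strip $|\operatorname{Im}z|<\pi/B$ and, at all non-real points of this strip,

$$\frac{\operatorname{Im}g(z)}{\operatorname{Im}z}\in[\alpha,\beta].$$

Softplus has analytic type $(0,1,1)$. For $0<\delta<\pi/2$, tanh has analytic type $(0,\tan(\delta)/\delta,\pi/\delta)$. Both facts are proved in Lemma B.1.

### 3.2 Slope bounds

Suppose unit $i$ has type or analytic type $(\alpha_i,\beta_i,B_i)$. Given slopes $s_i\in[\alpha_i,\beta_i]$, delete all biases and replace each $g_i$ by multiplication by $s_i$. This turns $z_i$ and $F$ into linear functionals $z_i^s$ and $F^s$. We call positive numbers $(\Lambda,\lambda)$ *slope bounds* if

$$|F^s(u)|\le\Lambda\|u\|,\qquad B_i\,|z_i^s(u)|\le\lambda\|u\|\qquad\text{for all } s,\ u,\ i. \tag{3}$$

Both conditions concern formal Lipschitz constants, so the methods of Section 2.1 supply them.

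## 4 Lower bounds on classifier robustness

We first treat general networks, then the usual layered architectures, and finally bounds that use higher derivatives.

### 4.1 General feedforward networks

Our main result says that an inequality of the form (2) passes from the units to the whole network, however many units there are.

**Theorem 4.1.** *Consider a network whose units have types $(\alpha_i,\beta_i,B_i)$ and which has slope bounds $(\Lambda,\lambda)$. At every point and for every unit vector $u$,*

$$|\partial_u^2F|\le\frac{\lambda}{2\Lambda}\left(\Lambda^2-(\partial_uF)^2\right). \tag{4}$$

*Put $p=J/\Lambda$ and $\theta=\lambda\kappa/(2\Lambda)$. Then*

$$D(x;F)\ \ge\ R(\theta):=\frac2\lambda\,\log\frac{e^{\theta}+\sqrt{e^{2\theta}-1+p^2}}{1+p}. \tag{5}$$

*If $e^{-2\theta}\ge1-p^2$, then also $D(x;F)\le-R(-\theta)$.*

The radius (5) is strictly larger than (1) with $K=\lambda\Lambda/2$. It is also strictly larger than $\kappa/\Lambda$ whenever $J<\Lambda$. For softplus, the interval $[0,1]$ is exactly the one that Lipschitz methods use, so (5) then improves on the radius certified by LipSDP itself.

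No further improvement is possible without more information.

**Theorem 4.2.** *For all $\kappa,\Lambda,\lambda>0$ and $0\le J<\Lambda$, there is a network with two softplus units and these parameters for which (5) is an equality.*

The proofs are given in Appendix A.1.

### 4.2 Fully-connected layers

Consider a Multi-Layer Perceptron (MLP)

$$h_0=x,\qquad z_l=V_lh_{l-1}+b_l,\qquad h_l=g(z_l),\qquad F=w\cdot h_L+b,$$

where $g$ is twice differentiable. After rescaling we may assume $|g'|\le1$ and $\|w\|=1$. Let $a_l>0$ bound the spectral norm of $V_l$, and put $A_l=a_1\cdots a_l$ with $A_0=1$. Let $r_l$ be the largest row norm of $V_l$, and let $G_l$ bound the absolute values of the entries of $\partial F/\partial h_l$.

With products of norms as Lipschitz estimates, the known curvature bounds read $K=\sup|g''|\cdot\sum_lm_l$. Singla and Feizi [2020] and the basic recursion of Entesari et al. [2024] use, respectively,

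$$m_l=A_l^2G_l\qquad\text{and}\qquad m_l=A_LA_{l-1}r_l. \tag{6}$$

Both sums can be improved, because the layers cannot all contribute fully at the same time.

**Theorem 4.3.** *Let $\omega:[0,1]\to[0,\infty)$ be concave and non-decreasing, with $|g''|\le\omega(1-g'^2)$. For either sequence in (6),*

$$\|\nabla^2F\|\le\sup\Big\{\sum_lm_l\,\omega(d_l)\ :\ d_l\ge0,\ \sum_ld_l\le1\Big\}.$$

*In particular, for softplus all but the two largest terms of the sum $\frac14\sum_lm_l$ may be deleted. For tanh, $\|\nabla^2F\|\le(2\sum_lm_l^2)^{1/2}$.*

The known bounds are the special case of constant $\omega$. The next result gives the true dependence on depth for every activation.

**Theorem 4.4.** *Let $g$ be twice differentiable with $\sup|g'|=1$. Let $K_L$ be the supremum of $\|\nabla^2F(x)\|$ over all $x$ and all MLPs of depth $L$ and arbitrary width with $\|V_l\|\le1$. Put*

$$Q_L=\sup_t\frac{|g''(t)|}{1-|g'(t)|+1/L}.$$

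*Then $Q_L/8\le K_L\le2Q_L$. In particular:*

- *$K_L$ is bounded in $L$ if and only if $g$ has type $(-1,1,B)$ for some $B$.*
- *If $|g'''|\le T$, then $K_L\le\sqrt{2TL}$. If, in addition, $|g'|=1$ at a point where $g'''\ne0$, then $K_L=\Theta(\sqrt L)$.*

*Moreover, if $0<Q_L<\infty$, Theorem 4.1 applies to all these networks with $\Lambda\le e$ and $\lambda\Lambda/2\le e^2Q_L$.*

The first case includes softplus. The second includes tanh and, after normalization, the logistic sigmoid and GELU. The last statement shows that Theorem 4.1 achieves the correct order in $L$ for each activation separately. The proofs are given in Appendix A.2.

### 4.3 Convolutional and pooling layers

Slope bounds can be computed one layer at a time. Start from $\Lambda=1$ and $\lambda=0$, and apply the following updates in order.

| Layer | New $\lambda$ | New $\Lambda$ |
|---|---|---|
| Affine map with norm at most $a$ and row norms at most $r$, followed by an activation of type $(\alpha,\beta,B)$ | $\max(\lambda,\,Br\Lambda)$ | $\max(\lvert\alpha\rvert,\lvert\beta\rvert)\,a\Lambda$ |
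| Average pooling over disjoint $q\times q$ windows | $\lambda$ | $\Lambda/q$ |
| Pooling by $B^{-1}\log\sum_je^{Bx_j}$ over disjoint windows | $\max(\lambda,\,\sqrt2B\Lambda)$ | $\Lambda$ |

A final output vector of norm one changes neither number. These rules are verified in Appendix A.3.

For a dense layer, the Frobenius norm is a valid $a$. For a convolution with a $q\times q$ kernel tensor $\mathbf W$ and zero padding, one may take $a=q\|\mathbf W\|_F$, and for $r$ the largest Frobenius norm of a single filter. With these choices, (5) costs one pass over the weights, one forward pass, and one backward pass per competing class.

If non-smooth layers with Lipschitz constant $a$ precede the smooth network, we apply (5) to the smooth part and divide by $a$.

### 4.4 Higher-order bounds

In this section all units have analytic types, and $(\Lambda,\lambda)$ are slope bounds.

**Theorem 4.5.** *For every $k\ge1$, at every point and for every unit vector $u$,*

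$$|\partial_u^kF|\le C_k\,\Lambda\lambda^{k-1},\qquad C_k=\int_{\mathbb R}|\mathrm{sp}^{(k+1)}(t)|\,dt.$$

*Here $C_1=1$, $C_2=1/2$ and $C_3=2/(3\sqrt3)$. For each $k$, equality is attained by a softplus network with at most $2k$ units.*

Thus the Taylor remainder of each order is bounded using the same two numbers. We can also find the best possible use of the first $k$ derivatives along a line. Define the *profile* of $F$ in a unit direction $u$ by

$$\psi_u(t)=\frac\lambda\Lambda\big(F(x+tu/\lambda)-F(x)\big), \tag{7}$$

and put $a\boxplus b=4\operatorname{artanh}\big(\tanh(a/4)\tanh(b/4)\big)$. The recursion (11) in Appendix A.4 converts the first $k$ derivatives of $\psi_u$ at 0 into numbers $c_1,\dots,c_k$. Set $E_0^\pm(t)=\pm t$ and

$$E_k^\pm(t)=t\boxplus\Big(c_1+t\boxplus\big(c_2+\cdots+t\boxplus(c_k\pm t)\big)\Big). \tag{8}$$

If the recursion terminates early, these derivatives determine $\psi_u$, and we set $E_k^\pm=\psi_u$.

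**Theorem 4.6.** *For every $k\ge0$, every unit vector $u$ and every $t\ge0$,*

$$E_k^-(t)\le\psi_u(t)\le E_k^+(t),\qquad E_k^+(t)-E_k^-(t)\le8\operatorname{artanh}\big(\tanh(t/4)^{k+1}\big).$$

*Each of $E_k^\pm$ is itself the profile of a softplus network with at most $2k$ units, the same slope bounds, and the same first $k$ derivatives along $u$ at $x$. The radii*

$$\rho_k=\inf\Big\{r\ge0\ :\ \kappa+\tfrac\Lambda\lambda E_k^-(\lambda r)\le0\text{ for some unit vector }u\Big\}$$

*satisfy $\rho_0=\kappa/\Lambda$ and $\rho_1=R(\theta)$. They are non-decreasing in $k$ and converge to $D(x;F)$.*

The Lipschitz bound and (5) are therefore the first two members of a hierarchy that is optimal along each line. Its error in the margin decays geometrically at every radius, including radii beyond the convergence of the Taylor series. The proofs are given in Appendix A.4.

## 5 Comparison with existing bounds

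Take a softplus MLP with orthogonal weight matrices, so that $\Lambda=\lambda=1$ are slope bounds. Setting all slopes to one shows that no slope-based method can return a smaller $\Lambda$. The Jacobian of each layer has Lipschitz constant exactly $1/4$, so the recursion of Entesari et al. [2024] gives at best $K=L/4$. Table 1 evaluates the resulting formulas.

Table 1: Certified radii for $\kappa=J=0.1$.

| Depth | Lipschitz bound | Bound (1) with $K=L/4$ | Theorem 4.1 |
|---|---|---|---|
| 4 | 0.100 | 0.358 | 0.469 |
| 16 | 0.100 | 0.200 | 0.469 |
| 64 | 0.100 | 0.106 | 0.469 |

The gain is unbounded. For $\kappa=J=1/L$, both earlier radii are at most $\sqrt8/L$, while (5) exceeds $2/\sqrt L-2/L$.

Third-order information does not close this gap. Already at width one, the recursion of Entesari and Fazlyab [2026] adds at least $3(l-1)/16$ at layer $l$. Their third-derivative constant is then at least $3L(L-1)/32$, and their closed-form bound again certifies only $O(1/L)$. Theorem 4.5 replaces this constant by $2/(3\sqrt3)<0.385$ at every depth.

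For tanh networks with $\|V_l\|\le1$, take $\delta=L^{-1/2}$ in Section 3.1. Since $\tan(\delta)/\delta\le1+\delta^2$ for $\delta\le1$, we obtain $\Lambda\le e$ and $\lambda\le e\pi\sqrt L$. Theorem 4.5 then bounds the third derivative by $O(L)$, in place of order $L^2$.

## 6 Conclusion and future work

We replaced the quadratic bound of Peck et al. by a closed-form bound that is optimal in terms of the margin, the gradient norm and two formal Lipschitz constants. We also found the true growth of curvature with depth, and sharp bounds of all orders for analytic activations.

The optimality is in the worst case over networks with the given parameters. Methods that propagate sample-specific intervals, such as CROWN [Zhang et al., 2018], use other information and can do better on particular inputs. We have run no experiments, so the gain on trained models remains to be measured.

For $k\ge2$, the radius $\rho_k$ involves an optimization over directions, for which we claim no efficient algorithm. Extending the strip argument to attention and layer normalization is also open.

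# A Proofs of lower bounds

Let $S=\{z:|\operatorname{Im}z|<\pi\}$. Let $\mathcal S$ be the class of holomorphic maps $\psi:S\to S$ that are real on $\mathbb R$ and satisfy $\psi(0)=0$. The map $z\mapsto\tanh(z/4)$ sends $S$ conformally onto the unit disc. Hence, for $\psi\in\mathcal S$,

$$\varphi(\zeta)=\tanh\big(\psi(4\operatorname{artanh}\zeta)/4\big)=\psi'(0)\,\zeta+2\psi''(0)\,\zeta^2+O(\zeta^3) \tag{9}$$

is a holomorphic self-map of the disc that is real on $(-1,1)$.

We use the Schwarz–Pick lemma in the following form. Let $\chi$ be holomorphic on the disc with $|\chi|\le1$, and suppose $\gamma=\chi(0)$ is real. If $|\gamma|=1$, then $\chi$ is constant. Otherwise $|\chi|<1$, and $(\chi-\gamma)/(\zeta(1-\gamma\chi))$ is holomorphic and bounded by 1. In both cases $|\chi'(0)|\le1-\gamma^2$.

## A.1 General feedforward networks

**Lemma A.1.** *If all units have analytic types and $(\Lambda,\lambda)$ are slope bounds, then every profile (7) extends to a member of $\mathcal S$.*

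*Proof.* Feed the complex input $x+\tau u/\lambda$, with $\tau\in S$, to the network. We show by induction on $i$ that $z_i$ and $h_i$ are holomorphic in $\tau$, and that for each $\tau$ there is $s_i\in[\alpha_i,\beta_i]$ with $\operatorname{Im}h_i=s_i\operatorname{Im}z_i$.

Assume this for all earlier units. Then $z_i$ is holomorphic. Since weights and biases are real, the imaginary parts obey the equations of the linearized network:

$$\operatorname{Im}z_i=\frac{\operatorname{Im}\tau}{\lambda}\,z_i^s(u).$$

The right-hand side involves only the slopes of earlier units. By (3), $B_i|\operatorname{Im}z_i|\le|\operatorname{Im}\tau|<\pi$. So $z_i$ lies in the strip on which $g_i$ is holomorphic, and the analytic type provides $s_i$. If $z_i$ is real, then $h_i$ is real and any $s_i$ will do. This completes the induction.

In the same way, $\operatorname{Im}F=(\operatorname{Im}\tau/\lambda)F^s(u)$. By (3), $|\operatorname{Im}\psi_u(\tau)|\le|\operatorname{Im}\tau|<\pi$. $\square$

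*Proof of Theorem 4.1.* Fix a point at which (4) is to be shown, and take it as the base point of (7). By Lemma B.2, each $g_i$ can be replaced by an activation of analytic type $(\alpha_i,\beta_i,B_i)$ with the same value and first two derivatives at the current value of $z_i$. By the chain rule, this leaves the gradient and Hessian of $F$ at that point unchanged. The slope bounds remain valid, since they depend only on the weights and the types.

Apply Lemma A.1 to the new network, and form $\varphi$ as in (9). Since $\varphi(0)=0$, the function $\varphi(\zeta)/\zeta$ is bounded by 1. The Schwarz–Pick lemma applied to it gives

$$2|\psi_u''(0)|\le1-\psi_u'(0)^2.$$

As $\partial_uF=\Lambda\psi_u'(0)$ and $\partial_u^2F=\Lambda\lambda\psi_u''(0)$, this is (4).

We return to the original network and the sample $x$. Put $q=\psi_u'$. By (4), $|q|\le1$ and $|q'|\le(1-q^2)/2$ on all of $\mathbb R$.

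Suppose $|q|<1$ somewhere. On the maximal interval around that point on which $|q|<1$, the function $\operatorname{artanh}q$ is $\frac12$-Lipschitz. It cannot become infinite at a finite endpoint, so this interval is $\mathbb R$. With $q_0=q(0)$, it follows that for $t\ge0$ the value $q(t)$ lies between $\tanh(\operatorname{artanh}q_0-t/2)$ and $\tanh(\operatorname{artanh}q_0+t/2)$. Integration yields

$$-2\log\big(\cosh\tfrac t2-q_0\sinh\tfrac t2\big)\ \le\ \psi_u(t)\ \le\ 2\log\big(\cosh\tfrac t2+q_0\sinh\tfrac t2\big). \tag{10}$$

In the remaining case $q$ is identically $1$ or identically $-1$, and (10) holds with equality.

Since $q_0\ge-p$, the left inequality gives

$$F(x+ru)\ge\kappa-\frac{2\Lambda}{\lambda}H(\lambda r/2),\qquad H(y)=\log(\cosh y+p\sinh y).$$

The function $H$ is strictly increasing on $[0,\infty)$. With $Y=e^y$, the equation $H(y)=\theta$ becomes

$$(1+p)Y^2-2e^\theta Y+(1-p)=0.$$

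Its root with $Y>1$ is $e^{\lambda R(\theta)/2}$. Hence $F(x+ru)>0$ for $r<R(\theta)$, which proves (5).

For the upper bound, choose $u$ with $q_0=-p$. By (10), $F(x+ru)\le0$ whenever $y=\lambda r/2\ge0$ satisfies $\cosh y-p\sinh y=e^{-\theta}$. If $e^{-2\theta}\ge1-p^2$, a solution is

$$e^y=\frac{1+p}{e^{-\theta}+\sqrt{e^{-2\theta}-1+p^2}}>1.$$

This corresponds to $r=-R(-\theta)$. $\square$

The two comparisons stated after the theorem follow from $H(0)=0$, $H'(0)=p$ and $H''=1-H'^2$. For $y>0$ these give $H(y)<py+y^2/2$, and also $H(y)<y$ when $p<1$.

*Proof of Theorem 4.2.* Choose $a$ with $\|a\|_*=1$ and a unit vector $u$ with $a\cdot u=1$. Put $b=2\operatorname{artanh}p$ and $t=a\cdot(x'-x)$, and define

$$F(x')=\kappa-\frac\Lambda\lambda\Big(\mathrm{sp}(\lambda t+b)+\mathrm{sp}(-\lambda t-b)-\mathrm{sp}(b)-\mathrm{sp}(-b)\Big).$$

The linearized pre-activations are $\pm\lambda a$. The linearized output is $-\Lambda(s_1-s_2)a$ with $s_1,s_2\in[0,1]$. So $(\Lambda,\lambda)$ are slope bounds.

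The identity $\mathrm{sp}(v)+\mathrm{sp}(-v)=2\log(2\cosh(v/2))$ gives $F(x')=\kappa-(2\Lambda/\lambda)H(\lambda t/2)$. Therefore $F(x)=\kappa$, $\|\nabla F(x)\|_*=J$ and $F(x+R(\theta)u)=0$. $\square$

## A.2 Fully-connected layers

*Proof of Theorem 4.3.* Fix a point and a unit vector $u$. Let $u_l=\partial_uz_l$, let $v_l$ be the gradient of $F$ with respect to $h_l$, and let $D_l=\operatorname{diag}g'(z_l)$. Then

$$u_{l+1}=V_{l+1}D_lu_l,\qquad v_{l-1}=V_l^TD_lv_l.$$

It follows that $\|u_l\|\le A_l$, $\|u_l\|_\infty\le r_lA_{l-1}$ and $\|v_l\|\le A_L/A_l$. The chain rule gives

$$\partial_u^2F=\sum_lT_l,\qquad T_l=\sum_iv_{l,i}\,g''(z_{l,i})\,u_{l,i}^2.$$

Define the non-negative numbers

$$d_l=\frac{\|u_l\|^2-\|D_lu_l\|^2}{A_l^2},\qquad e_l=\frac{\|v_l\|^2-\|D_lv_l\|^2}{(A_L/A_l)^2}.$$

We have $\|u_{l+1}\|/A_{l+1}\le\|D_lu_l\|/A_l$ and $A_{l-1}\|v_{l-1}\|\le A_l\|D_lv_l\|$. Both sums therefore telescope, and $\sum_ld_l\le1$ and $\sum_le_l\le1$.

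The weights $u_{l,i}^2/A_l^2$ have total mass at most one. Apply Jensen's inequality to $\omega$ with these weights at the points $1-g'(z_{l,i})^2$, placing the remaining mass at 0. Doing the same for $v_l$, we find

$$\sum_i|g''(z_{l,i})|\,u_{l,i}^2\le A_l^2\,\omega(d_l),\qquad\sum_i|g''(z_{l,i})|\,v_{l,i}^2\le(A_L/A_l)^2\,\omega(e_l).$$

The first estimate gives $|T_l|\le A_l^2G_l\,\omega(d_l)$, which proves the claim for the first sequence in (6). For the second, bound one factor $|u_{l,i}|$ by $r_lA_{l-1}$. The Cauchy–Schwarz inequality and concavity then give

$$|T_l|\le A_LA_{l-1}r_l\sqrt{\omega(d_l)\,\omega(e_l)}\le A_LA_{l-1}r_l\;\omega\Big(\frac{d_l+e_l}2\Big).$$

The numbers $(d_l+e_l)/2$ again sum to at most one.

For softplus, write $s=g'$. Then $g''=s(1-s)\le\min\{(1-s^2)/2,\,1/4\}$, so we may take $\omega(d)=\min(d/2,1/4)$. The supremum is reached by giving $d_l=1/2$ to the two largest $m_l$. For tanh, $g''^2=4s^2(1-s)\le2(1-s^2)$. We take $\omega(d)=\sqrt{2d}$ and apply the Cauchy–Schwarz inequality. $\square$

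*Proof of Theorem 4.4.* For the upper bound we may assume $Q_L<\infty$. Since $1-|g'|\le1-g'^2$, Theorem 4.3 applies with $\omega(d)=Q_L(d+1/L)$. With $a_l=1$, the second sequence in (6) has $m_l\le1$. Hence $K_L\le2Q_L$.

For the lower bound, fix $t$ and put $s=|g'(t)|$ and $c=|g''(t)|$. For suitable signs $\epsilon_1,\epsilon_2$, the map

$$N_t(y)=\epsilon_1\big(g(t+\epsilon_2y)-g(t)\big)$$

satisfies $N_t(0)=0$, $N_t'(0)=s$ and $N_t''(0)=c$. A composition of $L$ maps of this form is an MLP of width one with weights $\pm1$. The $m$-fold composition of $N_t$ has second derivative at 0 equal to

$$c\sum_{j=0}^{m-1}s^{m-1+j}\ \ge\ c\,m\,s^{2(m-1)},$$

with the convention $0^0=1$.

Take $m=\min\{L,\lceil1/(4(1-s))\rceil\}$, or $m=L$ if $s=1$. Then $(m-1)(1-s)\le1/4$, so $s^{2(m-1)}\ge1/2$ by Bernoulli's inequality. Also $m\ge1/(4(1-s+1/L))$. Append $L-m$ maps $N_{t'}$ with $|g'(t')|$ arbitrarily close to 1. Each multiplies the second derivative by $|g'(t')|$ and adds a non-negative term. Consequently

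$$K_L\ge\frac{c}{8(1-s+1/L)}.$$

Taking the supremum over $t$ gives $K_L\ge Q_L/8$.

The sequence $Q_L$ is bounded exactly when $|g''|$ is at most a constant multiple of $1-|g'|$. Since $1-|g'|\le1-g'^2\le2(1-|g'|)$, this is equivalent to having a type $(-1,1,B)$.

If $|g'''|\le T$, Lemma B.3 applied to $1\pm g'$ gives $|g''|\le\sqrt{2T(1-|g'|)}$. The inequality $h+1/L\ge2\sqrt{h/L}$ then yields $Q_L\le\sqrt{TL/2}$. Suppose also that $|g'(t_0)|=1$ and $g'''(t_0)\ne0$. Then $g''(t_0)=0$. At $t_0+L^{-1/2}$, the value $|g''|$ is of order $L^{-1/2}$ while $1-|g'|=O(1/L)$. So $Q_L=\Omega(\sqrt L)$.

Finally, put $b=1+1/L$. Since $(b^2-g'^2)/(2b)\ge(b-|g'|)/2$, the activation has type $(-b,b,2Q_L)$. Thus $\Lambda=b^L\le e$ and $\lambda=2Q_Lb^{L-1}$ are slope bounds, and $\lambda\Lambda/2\le e^2Q_L$. $\square$

## A.3 Convolutional and pooling layers

We maintain the invariant that $\Lambda$ bounds the operator norm of every linearization of the layers processed so far. The first rule then follows from submultiplicativity and the Cauchy–Schwarz inequality. The second holds because averaging over disjoint $q\times q$ windows has norm $1/q$.

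For the third rule, build the pooling operation as a binary tree of the operations

$$B^{-1}\log(e^{Ba}+e^{Bb})=b+B^{-1}\mathrm{sp}(B(a-b)).$$

Each is a unit of type and analytic type $(0,1,B)$ together with a skip connection. Its linearization is a convex combination of its two arguments. A linearized output is therefore a convex combination of the entries in its window, so the layer has norm at most one. A linearized pre-activation is a difference of two convex combinations with disjoint supports, so its coefficient vector has norm at most $\sqrt2$.

For a convolution, each output is the inner product of a filter with an input window, and each input entry lies in at most $q^2$ windows. Summing the Cauchy–Schwarz inequality over all outputs gives $\|\mathbf W\star\mathbf R\|_F\le q\|\mathbf W\|_F\|\mathbf R\|_F$.

## A.4 Higher-order bounds

For $\psi\in\mathcal S$, let $\varphi_0=\varphi$ be given by (9). Schur's recursion is

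$$\gamma_j=\varphi_j(0),\qquad\varphi_{j+1}=\frac{\varphi_j-\gamma_j}{\zeta(1-\gamma_j\varphi_j)},\qquad c_j=4\operatorname{artanh}\gamma_j. \tag{11}$$

It continues as long as $|\gamma_j|<1$. By the Schwarz–Pick lemma, every $\varphi_j$ is bounded by 1. The $\gamma_j$ are real, $\gamma_0=0$, and $\gamma_j$ depends only on the first $j$ derivatives of $\psi$ at 0. Inverting (11) gives

$$\varphi_j=\frac{\gamma_j+\zeta\varphi_{j+1}}{1+\gamma_j\zeta\varphi_{j+1}}. \tag{12}$$

**Lemma A.2.** *Let $\psi\in\mathcal S$. For $t\ge0$, the intervals $[E_k^-(t),E_k^+(t)]$ contain $\psi(t)$, are nested, and have length at most $8\operatorname{artanh}(\tanh(t/4)^{k+1})$. Each $E_k^\pm$ agrees with $\psi$ to order $k$ at 0. It is computed by a softplus network with at most $2k$ units and slope bounds $(1,1)$.*

*Proof.* Assume first that $|\gamma_j|<1$ for all $j\le k$. Let $t>0$, $\zeta=\tanh(t/4)$ and $y_j=4\operatorname{artanh}\varphi_j(\zeta)$. Then $y_0=\psi(t)$. By (12) and the addition formula for tanh,

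$$y_j=c_j+t\boxplus y_{j+1}\quad(j<k),\qquad y_k=c_k+4\operatorname{artanh}(\zeta\varphi_{k+1}(\zeta))\in[c_k-t,\,c_k+t].$$

The map $b\mapsto t\boxplus b$ has derivative

$$\frac{\zeta(1-v^2)}{1-\zeta^2v^2},\qquad v=\tanh(b/4).$$

This is positive, which gives the enclosure of $\psi(t)$. The intervals are nested because $|t\boxplus b|\le t$.

The derivative is also even in $b$ and decreasing in $|b|$. Among intervals of a given length, the one centered at 0 therefore has the longest image. So an interval of half-length at most $w$ is mapped to one of half-length at most $t\boxplus w$. Starting from $w=t$ and applying this $k$ times gives the half-length $4\operatorname{artanh}(\zeta^{k+1})$.

The functions $E_k^\pm$ arise from (12) on replacing $\varphi_{k+1}$ by $\pm1$. Each application of (12) multiplies the difference of two arguments by $O(\zeta)$. Hence $\varphi_0$ changes by $O(\zeta^{k+1})$, and the derivatives up to order $k$ agree.

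To realize (8) as a network, we use the identity

$$a\boxplus b=2\log\frac{\cosh((a+b)/4)}{\cosh((a-b)/4)}=2\,\mathrm{sp}\Big(\frac{a+b}2\Big)-2\,\mathrm{sp}\Big(\frac{a-b}2\Big)-b.$$

Suppose the linearizations of $a$ and $b$ have coefficients $a',b'\in[-1,1]$. The two new pre-activations have coefficients $(a'\pm b')/2\in[-1,1]$. The output has coefficient

$$s_1(a'+b')-s_2(a'-b')-b'.$$

This is affine in $(s_1,s_2)\in[0,1]^2$, and its values at the four corners are $\pm a'$ and $\pm b'$. So it also lies in $[-1,1]$. Induction over the $k$ operations in (8) gives slope bounds $(1,1)$.

Finally, suppose the recursion stops at $j\le k$ with $|\gamma_j|=1$. Then $\varphi_j$ is the constant $\pm1$, so $\psi$ equals one of $E_{j-1}^\pm$. Since $E_k^\pm=\psi$ in this case, all claims follow from the case already treated. $\square$

*Proof of Theorem 4.6.* The enclosure and its length follow from Lemmas A.1 and A.2. Choose $a$ with $\|a\|_*=1$ and $a\cdot u=1$. The network

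$$x'\mapsto\kappa+\frac\Lambda\lambda E_k^\pm\big(\lambda\,a\cdot(x'-x)\big) \tag{13}$$

has slope bounds $(\Lambda,\lambda)$ and profile $E_k^\pm$ along $u$.

The value of $\rho_0$ is immediate. Since $\gamma_1=\psi_u'(0)$, the logarithmic formula for $\boxplus$ shows that $E_1^-$ is the left-hand side of (10). Hence $\rho_1=R(\theta)$. Nestedness and the enclosure give $\rho_k\le\rho_{k+1}\le D(x;F)$.

If $r<D(x;F)$, then $F$ has a positive minimum on the closed ball of radius $r$ around $x$. The lengths of the enclosures tend to zero uniformly on this ball. So $\rho_k\ge r$ for all large $k$. $\square$

*Proof of Theorem 4.5.* Take the point in question as the base point of (7), and let $\psi=\psi_u$. By Lemma A.1, $\operatorname{Im}\psi$ is harmonic on $S$, bounded by $\pi$, and zero on $\mathbb R$. Lemma B.4 provides a function $h$ with $|h|\le1$ such that

$$\operatorname{Im}\psi(t+iy)=\int\frac{\sin y}{2(\cosh(t-\tau)+\cos y)}\,h(\tau)\,d\tau\qquad(0<y<\pi). \tag{14}$$

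Divide by $y$ and let $y\to0$. Since $\mathrm{sp}''(t)=1/(2(\cosh t+1))$, dominated convergence gives

$$\psi'(t)=\int\mathrm{sp}''(t-\tau)\,h(\tau)\,d\tau.$$

All derivatives of $\mathrm{sp}''$ decay exponentially, so we may differentiate under the integral. This yields $|\psi^{(k)}(0)|\le C_k$. The bound follows because $\partial_u^kF=\Lambda\lambda^{k-1}\psi^{(k)}(0)$.

The constant $C_k$ is the total variation of $\mathrm{sp}^{(k)}$. The function $\mathrm{sp}'$ increases from 0 to 1, and $\mathrm{sp}''$ has a single maximum $1/4$. The function $\mathrm{sp}'''$ has exactly two extrema, $\pm1/(6\sqrt3)$. This gives the three stated values.

For sharpness, take $h(\tau)=\operatorname{sign}\mathrm{sp}^{(k+1)}(-\tau)$ and define

$$\psi(z)=\int\big(\mathrm{sp}'(z-\tau)-\mathrm{sp}'(-\tau)\big)h(\tau)\,d\tau.$$

The integral converges locally uniformly on $S$. Since $\mathrm{sp}'(z)=(1+\tanh(z/2))/2$, its imaginary part is given by (14). The kernel in (14) is positive and has integral $y$ by Lemma B.4. Together with the symmetry $\psi(\bar z)=\overline{\psi(z)}$, this shows $\psi\in\mathcal S$. Moreover $\psi^{(k)}(0)=C_k$. Lemma A.2 and the scaling (13) now give a softplus network with at most $2k$ units that attains the bound. $\square$

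# B Auxiliary results

**Lemma B.1.** *Softplus has analytic type $(0,1,1)$. For $0<\delta<\pi/2$, tanh has analytic type $(0,\tan(\delta)/\delta,\pi/\delta)$.*

*Proof.* For $z\in S$, the number $1+e^z$ avoids $(-\infty,0]$, so its principal logarithm is holomorphic. It lies in the convex cone spanned by $1$ and $e^z$. Its argument is therefore between $0$ and $\operatorname{Im}z$.

For $0<y<\delta$ we have

$$\operatorname{Im}\tanh(t+iy)=\frac{\sin2y}{\cosh2t+\cos2y}\in[0,\tan y].$$

The ratio $\tan(y)/y$ is increasing, and negative $y$ follow by symmetry. $\square$

**Lemma B.2.** *If $g$ has type $(\alpha,\beta,B)$ and $t_0\in\mathbb R$, then some activation of analytic type $(\alpha,\beta,B)$ has the same value and first two derivatives as $g$ at $t_0$.*

*Proof.* If $g''(t_0)=0$, take the tangent line. Otherwise (2) forces $\alpha<g'(t_0)<\beta$. Put

$$\mu=\frac{g'(t_0)-\alpha}{\beta-\alpha},\qquad\nu=\frac{g''(t_0)}{(\beta-\alpha)\mu(1-\mu)}.$$

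By (2), $0<|\nu|\le B$. Define

$$\tilde g(t_0+z)=g(t_0)+\alpha z+\frac{\beta-\alpha}{\nu}\log\big(1-\mu+\mu e^{\nu z}\big).$$

Differentiation confirms the value and the two derivatives. The logarithm equals $\log(1-\mu)+\mathrm{sp}\big(\nu z+\log\frac{\mu}{1-\mu}\big)$. By Lemma B.1, it is holomorphic for $|\operatorname{Im}z|<\pi/B$, and its imaginary part is $s\nu\operatorname{Im}z$ for some $s\in[0,1]$. Hence $\operatorname{Im}\tilde g/\operatorname{Im}z=\alpha+(\beta-\alpha)s\in[\alpha,\beta]$. $\square$

**Lemma B.3** (Glaeser's inequality)**.** *If $h\ge0$ and $|h''|\le T$ on $\mathbb R$, then $h'^2\le2Th$.*

*Proof.* For all $\tau$ we have $0\le h(t+\tau)\le h(t)+h'(t)\tau+T\tau^2/2$. The discriminant of the right-hand side is therefore non-positive. $\square$

**Lemma B.4.** *Let $v$ be harmonic on $0<\operatorname{Im}z<\pi$ with $|v|\le\pi$, and suppose $v$ extends continuously by zero to $\mathbb R$. Then there is a measurable $h$ with $|h|\le1$ such that*

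$$v(t+iy)=\int\frac{\sin y}{2(\cosh(t-\tau)+\cos y)}\,h(\tau)\,d\tau.$$

*The kernel has integral $y$.*

*Proof.* The exponential maps the strip onto the upper half-plane. A bounded harmonic function there is the Poisson integral of its boundary values, which exist almost everywhere and obey the same bound [Garnett, 2007, Chapter I]. Here they vanish on the positive half-axis. Write $\pi h(\tau)$ for the boundary value at $-e^\tau$. At the point $e^{t+iy}$, the Poisson measure on the negative half-axis is

$$\frac1\pi\,\frac{e^t\sin y}{|e^{t+iy}+e^\tau|^2}\,e^\tau d\tau=\frac{\sin y}{2\pi(\cosh(t-\tau)+\cos y)}\,d\tau.$$

This proves the formula. The last statement is the case $v(t+iy)=y$, for which $h=1$. $\square$
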